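\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\T}{\mathcal T}
\newcommand{\LL}{\mathcal L}
\newcommand{\RR}{\mathcal R}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}

\title[When is testing a tree easier?]{Homoplasy and sequence length: When is testing a tree easier than finding it, and by how much?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Steel, Sz\'ekely and Mossel showed that checking a proposed evolutionary tree on $n$ species takes at least order $\log n$ sites under a fixed finite-state model, but only a bounded number under the random cluster model, in which no state can arise twice. We ask what lies between these extremes. For every equal input model with a countably infinite set of states and substitution probabilities bounded away from $0$ and below $\frac12$, we find the order of the sequence lengths needed for testing and for reconstruction. Testing is asymptotically easier precisely when an explicit series in the state frequencies diverges. Infinite entropy is not enough, and every growth rate $(\log n)^\gamma$ with $0<\gamma\le 1$ occurs. For the symmetric $q$-state model with substitution probabilities in $[a,b]$, where $b$ is not too large, we find both lengths up to factors independent of $n$, $q$, $a$ and $b$. Testing is easier by a factor of order $\log(2+\min\{aq/b^2,n\})$. In particular, the gap can be unbounded even for DNA when edges are short.
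\end{abstract}

\maketitle

\section{Introduction}

Aligned sequences can be used to reconstruct the evolutionary tree of $n$ species, or to test a tree that someone has already proposed. For reconstruction, much is known about the number of sites required. Order $\log n$ sites suffice under the symmetric two-state model when the substitution probabilities are bounded away from zero and lie below a critical value \cite{dmr, mhr, mos04}. Similar results hold for the random cluster model \cite{cluster}, for symmetric models with many states and longer edges \cite{mrs}, and for maximum likelihood \cite{rochsly}. (Some of these results assume a balanced tree or discretized edge lengths.) The effect of a short edge, of length $a$, has also been studied. It costs a factor $a^{-2}$ when there are two states and the neighbouring edges are long \cite{fischer, inv2}, but only $a^{-1}$ in the random cluster model \cite{cluster}.

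Testing was first compared with reconstruction by Steel, Sz\'ekely and Mossel \cite{ssm}, who found two opposite behaviours. Under a fixed finite-state model, a test needs at least order $\log n$ sites. Under the random cluster model, $O(1)$ sites are enough for a test, although reconstruction still needs order $\log n$. Their $O(1)$ test rejects a tree on seeing a single instance of homoplasy, that is, a state that would have had to arise twice. It depends on homoplasy being impossible, and on a large tree it breaks down if homoplasy is merely rare.

This suggests a question: \emph{how rare must homoplasy be for testing to be easier than reconstruction, and how large is the saving?} We answer it for equal input models, which are obtained from the random cluster model by giving each cluster a random state drawn from a distribution $\pi$. There are two results.

The first (Theorem~\ref{countable}) concerns a fixed $\pi$ with infinitely many states, and covers the same range of substitution probabilities as the $O(1)$ test of \cite{ssm}. Reconstruction always takes order $\log n$ sites, and testing is easier by a factor of order
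$$\sum_{x,y}\pi_x\pi_y\min\Big\{\log\frac1{\pi_x},\ \log\frac1{\pi_y},\ \log n\Big\}.$$
The second (Theorem~\ref{symmetric}) concerns the uniform distribution on $q$ states, with substitution probabilities in $[a,b]$, where $q$, $a$ and $b$ may all vary with $n$. Here testing is easier by a factor of order
$$\log\big(2+\min\{aq/b^2,\ n\}\big).$$
To our knowledge, no test was previously known to beat reconstruction by an unbounded factor in a model that permits homoplasy. The lower bounds for testing, and the joint dependence of the reconstruction length on $n$, $q$, $a$ and $b$, also appear to be new.

Section~\ref{general} reduces both tasks to questions about trees with four leaves. Section~\ref{main} proves the two theorems, and Section~\ref{conc} discusses their scope.

\section{From large trees to quartets}
\label{general}

\subsection{Definitions: The model, accuracy and clades}

Our trees are binary phylogenetic trees with leaf set $\{1,\ldots,n\}$, and the distance between two vertices is the number of edges between them. Let $\pi$ be a strictly positive probability distribution on a finite or countable set of states. In the \emph{equal input model} on a tree $\T$, each edge $e$ is cut independently with its \emph{substitution probability} $p(e)$, and each resulting component receives an independent state with distribution $\pi$. This is a reversible Markov process on $\T$ (see \cite{cas}): across the edge $e$, the state is redrawn from $\pi$ with probability $p(e)$ and is otherwise copied. A \emph{site} records the states at the leaves, and the data are $k$ independent sites.

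We assume that $a\le p(e)\le b$ for all $e$, where $0<a\le b<\frac12$. The values of $\pi$, $a$ and $b$ are known, but the $p(e)$ are not. Fix $0<\epsilon<\frac12$. As in \cite{ssm}, a \emph{test} receives the data and a candidate tree. It has \emph{accuracy} $1-\epsilon$ if, for every generating pair $(\T,p)$ and every candidate, it decides correctly whether the candidate is $\T$ with probability at least $1-\epsilon$. A \emph{reconstruction method} has accuracy $1-\epsilon$ if, for every $(\T,p)$, it returns $\T$ from the data with probability at least $1-\epsilon$. Both may be randomized. Let $k_t$ and $k_r$ be the least values of $k$ for which a test and a reconstruction method, respectively, achieve accuracy $1-\epsilon$. We write $f\asymp g$ when $f/g$ lies between two positive constants.

The three trees on four leaves are written $12|34$, $13|24$ and $14|23$. A \emph{clade} of $\T$ is a component left by deleting one edge, rooted at the end of that edge. A \emph{quadruple} is a sequence $(A_1,A_2,A_3,A_4)$ of rooted binary trees whose leaf sets are disjoint subsets of $\{1,\ldots,n\}$. If all four are clades of $\T$, then the paths joining their roots form a subdivided four-leaf tree, which we call the \emph{type} of the quadruple in $\T$. The quadruple is \emph{short} in $\T$ if it has type $12|34$, the roots of $A_1$ and $A_2$ are at distance at most $8$, and so are the roots of $A_3$ and $A_4$. The two pairs may be far from each other.

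\subsection{Upper bounds}

The following proposition shows where testing can gain. A test needs only one of two error probabilities to be polynomially small in $n$.

\begin{proposition}
\label{upper}
Suppose that each quadruple is assigned an event, called its alarm, which is determined by the $k$ sites and by auxiliary randomness. Suppose that, for every generating pair $(\T,p)$:
\begin{itemize}
\item[(a)] each quadruple of type $13|24$ in $\T$ raises its alarm with probability at most $\alpha$;
\item[(b)] each quadruple that is short in $\T$ raises its alarm with probability at least $1-\beta$.
\end{itemize}
Then there is a test with accuracy $1-\max\{(4n)^4\alpha,\beta\}$, and a reconstruction method with accuracy $1-(4n)^4(\alpha+\beta)$.
\end{proposition}

The proof rests on a combinatorial lemma. The idea of finding a small discrepancy between two trees is not new. Steel and Sz\'ekely \cite{teasing} used a Ramsey-type theorem for binary trees to choose between two \emph{given} trees with $O(1)$ sites, and Roch and Sly \cite{rochsly} built tests from subtrees shared by two trees. We prove directly the form needed here.

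\begin{lemma}
\label{witness}
If $\T\ne\T'$, then some quadruple is short in $\T$ and has type $13|24$ in $\T'$.
\end{lemma}

\begin{proof}
A \emph{cherry} is a pair of leaves with a common neighbour. While the two trees share a cherry, delete it from both and regard its common neighbour as a new leaf. The trees remain distinct, so they keep at least four leaves. Each remaining leaf is the root of a clade common to the original trees, and distances between remaining vertices are unchanged. We may therefore assume that $\T$ and $\T'$ share no cherry, and look for a quadruple of single leaves. If there is none, then the following holds.
\begin{itemize}
\item[($*$)] If $\{x,y\}$ is a cherry of $\T$, and $z,z'$ are two other leaves at distance at most $8$ in $\T$, then the paths in $\T'$ from $x$ to $y$ and from $z$ to $z'$ are vertex-disjoint.
\end{itemize}
Let $r\ge2$ be the number of cherries of $\T$. Let $G$ be the graph on the leaves in which two leaves are adjacent when their distance in $\T$ is at most $6$, and let $M$ be its number of components. We show that $r\le 2M-2$ and that $2M-2<r$.

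\emph{The first inequality.} Let $F$ be the subforest of $\T'$ formed by all the leaves, together with the paths joining pairs that are adjacent in $G$. It has $M'\le M$ components.

Take a cherry $\{x,y\}$ of $\T$. Its path in $\T'$ lies in $F$ and has at least two interior vertices, so at least two subtrees hang from it. By ($*$), two leaves outside $\{x,y\}$ that are within distance $8$ in $\T$ lie in the same hanging subtree. This applies to every edge of $G$ that avoids $\{x,y\}$. It also applies to any two $G$-neighbours of $\{x,y\}$, because in $\T$ they are both within distance $4$ of the third neighbour of the vertex adjacent to $x$ and $y$. Hence some hanging subtree contains no $G$-neighbour of $\{x,y\}$, and no edge of $G$ leaves this subtree. The edge that attaches it to the path is therefore not in $F$.

By ($*$), different cherries have disjoint paths in $\T'$. We have thus found $r$ distinct pairs consisting of a vertex of $F$ and an incident edge outside $F$. Contract each component of $F$ to a point. In the resulting tree, the $M'$ contracted vertices have total degree at least $r$, and every other vertex has degree $3$. Since $\sum_v(\deg(v)-2)=-2$ in any tree, we get $r\le 2M'-2\le 2M-2$.

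\emph{The second inequality.} Let $V_j$ be the set of vertices of $\T$ at distance at least $j$ from every leaf. Deleting the leaves of $\T$ gives a tree with $r$ vertices of degree $1$ and $|V_2|$ vertices of degree $3$, so $|V_2|=r-2$.

Assign to each vertex of $\T$ a nearest leaf. If an edge does not have both ends in $V_3$, then the leaves assigned to its ends are within distance $2+1+3=6$, so they are equal or adjacent in $G$. If $V_3$ is empty, this gives $M=1$, as required. Otherwise at most $|V_3|-1$ edges have both ends in $V_3$, so $M\le |V_3|$. Moreover, at least $3|V_3|-(|V_3|-1)$ edges meet $V_3$, and all of them have both ends in $V_2$. Thus
$$2M+1\le 2|V_3|+1\le |V_2|-1=r-3,$$
and again $2M-2<r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{upper}]
Accept a candidate tree when none of its quadruples of type $13|24$ raises its alarm. A tree has fewer than $4n$ clades, so the generating tree $\T$ is rejected with probability at most $(4n)^4\alpha$. By Lemma~\ref{witness}, any other given candidate is accepted with probability at most $\beta$.

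With probability at least $1-(4n)^4\beta$, all the short quadruples of $\T$ raise their alarms. In that case Lemma~\ref{witness} shows that all the other trees are rejected simultaneously. So we may reconstruct by returning any accepted tree.
\end{proof}

\subsection{Lower bounds}

Let $P$ and $Q$ be the distributions of the leaf states $(x_1,x_2,x_3,x_4)$ on $13|24$ and $12|34$, respectively, when the pendant edges have substitution probability $b$ and the central edge has substitution probability $a$. Let $\LL=Q^k/P^k$ be the likelihood ratio for $k$ sites, and put
$$B=\inf_z\sum_{x_1,x_2,x_3}\sqrt{P(x_1,x_2,x_3\mid x_4=z)\,Q(x_1,x_2,x_3\mid x_4=z)}.$$

\begin{proposition}
\label{lower}
Let $n\ge8$ and $m=\lfloor n/4\rfloor$.
\begin{itemize}
\item[(i)] If $k\ge k_t$, then $1-2\epsilon\le ka$ and $1-2\epsilon\le Q^k(\LL>\sqrt m)+m^{-1/4}$.
\item[(ii)] If $k\ge k_r$, then $mB^{2k}\le3$.
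\end{itemize}
\end{proposition}

Part (i) adds a standard truncation to the second moment argument of \cite{ssm}, which required the likelihood ratio of a site to be bounded.

\begin{proof}
Take a binary tree with $n-2m$ leaves, and replace $m$ of these leaves by clades with three leaves each. Call the rest of the tree the \emph{core}, and give its edges substitution probability $b$. Each new clade, together with the core vertex to which it is attached, forms a four-leaf tree in which that vertex plays the role of leaf $4$. We may arrange it to have distribution $P$ or $Q$, and this gives $2^m$ different trees.

We reveal the states in the core along with the data, which can only help. Their distribution is the same for all $2^m$ trees, and the $m$ clades are conditionally independent given these states.

\emph{Part (i).} Let $\T_0$ use $P$ in every clade, and let $\T_i$ use $Q$ in clade $i$ only. A site on $\T_0$ and a site on $\T_1$ can be coupled to agree unless the central edge for clade $1$ is cut. This gives $1-2\epsilon\le ka$.

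The likelihood ratio of $\T_i$ to $\T_0$ is $\LL_i$, the value of $\LL$ on clade $i$ and its core vertex. The candidate $\T_0$ is accepted with probability at least $1-\epsilon$ under $\T_0$, and at most $\epsilon$ under the uniform mixture of $\T_1,\ldots,\T_m$. With expectations taken under $\T_0$, this gives
$$1-2\epsilon\le\EE\Big(1-\frac1m\sum_i\LL_i\Big)^+\le\EE(1-Z)^+,\qquad\text{where } Z=\frac1m\sum_i\LL_i\one\{\LL_i\le\sqrt m\}.$$
Let $\bar Z\le1$ be the conditional expectation of $Z$ given the core. Then $\EE(1-\bar Z)=Q^k(\LL>\sqrt m)$. The $m$ terms of the sum defining $Z$ are conditionally independent, and each has second moment at most $\sqrt m$. Hence $\EE(Z-\bar Z)^2\le m^{-1/2}$. The claim follows from $(1-Z)^+\le(1-\bar Z)+|Z-\bar Z|$.

\emph{Part (ii).} Choose one of the $2^m$ trees uniformly at random. Given the core, identifying the tree consists of $m$ independent decisions, each between two equally likely distributions, say $\mu$ and $\nu$. By the Cauchy--Schwarz inequality, the least error probability for such a decision is
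$$\tfrac12\sum\min\{\mu,\nu\}\ge\tfrac14\Big(\sum\sqrt{\mu\nu}\Big)^2\ge\tfrac14B^{2k}.$$
Thus $\frac12<1-\epsilon\le\exp(-mB^{2k}/4)$, and so $mB^{2k}\le4\log2<3$.
\end{proof}

\section{The gap between testing and reconstruction}
\label{main}

On the tree $12|34$, the leaf states $(x,x,y,y)$ can be produced by one substitution. On $13|24$, one of the two states must arise twice, and it is cheaper for this to be the more common one. Such a site therefore carries an amount of evidence against $13|24$ that is roughly
$$J(x,y)=\min\Big\{\log\frac1{\pi_x},\ \log\frac1{\pi_y}\Big\}.$$
We first show that this quantity determines $k_t$ when the model is fixed. We then take $\pi$ to be uniform and let the other parameters vary.

\subsection{With infinitely many states, testing is easier exactly when a series diverges}

For $L>0$, define
$$\Phi(L)=\sum_{x,y}\pi_x\pi_y\min\{J(x,y),L\}=\int_0^L\pi\big(\{x:\pi_x<e^{-t}\}\big)^2\,dt.$$

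\begin{theorem}
\label{countable}
Fix a distribution $\pi$ with infinitely many states, and fix $0<a\le b<\frac12$. Then, as $n\to\infty$,
$$k_r\asymp\log n\qquad\text{and}\qquad k_t\asymp\frac{\log n}{\Phi(\log n)},$$
with constants depending on $\pi$, $a$, $b$ and $\epsilon$. In particular, $k_t=o(k_r)$ if and only if $\sum_{x,y}\pi_x\pi_yJ(x,y)=\infty$.
\end{theorem}

{\bf Remark:} Since $\Phi(L)=o(L)$, none of these models has an $O(1)$ test. For a family of examples, let $\pi_j$ be proportional to $j^{-1}(\log j)^{-1-\eta}$ for $j\ge2$, where $\eta>0$. The integrand in $\Phi$ then has order $t^{-2\eta}$ for large $t$, so
$$k_t\asymp\begin{cases}(\log n)^{2\eta},&\text{if }\eta<\frac12;\\ \log n/\log\log n,&\text{if }\eta=\frac12;\\ \log n,&\text{if }\eta>\frac12.\end{cases}$$
The Shannon entropy of $\pi$ is infinite for all $\eta\le1$, so infinite entropy does not by itself make testing easier.

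\medskip

For the proof we need to read the state at the root of a clade without knowing its edge parameters. We use the diluted trees of Mossel \cite{mos01} (see also \cite{mrs}), keeping track of how the error depends on the frequency of the state.

\begin{lemma}
\label{list}
Let $b_0<\frac12$. There are constants $\gamma>0$ and $K\ge1$, depending only on $b_0$, with the following property. For each rooted binary tree $A$ there is a rule, treating all states alike, that turns the leaf states into a finite set $\Gamma(A)$ of states. For every $\pi$, all substitution probabilities at most $b_0$, and all states $z\ne x$, it satisfies
$$\PP(x\in\Gamma(A)\mid\text{root state }x)\ge\gamma,\qquad\PP(x\in\Gamma(A)\mid\text{root state }z)\le K\pi_x.$$
\end{lemma}

\begin{proof}
Let $Z_\ell$ be the size of generation $\ell$ in a branching process with offspring distribution ${\rm Bin}(2,1-b_0)$. This process is supercritical. Write $2\gamma$ for its survival probability. Since $Z_\ell\to\infty$ on survival, we can fix $\ell$ with $\PP({\rm Bin}(Z_\ell,\gamma)\ge2)\ge\gamma$. Put $N=2^\ell$.

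Extend $A$ to a complete binary tree whose depth is a multiple of $\ell$, by adding edges that are never cut below its leaves. Consider only vertices whose depth is a multiple of $\ell$, and call the $N$ descendants $\ell$ levels below such a vertex its \emph{successors}. Say that a leaf \emph{supports} its own state, and that any other vertex supports $x$ if at least two of its successors do. Let $\Gamma(A)$ be the set of states supported by the root.

Call a vertex \emph{strong} if it is a leaf, or if uncut paths join it to at least two strong successors. By induction from the leaves and the choice of $\ell$, each vertex is strong with probability at least $\gamma$. A strong vertex supports its own state, and the root state is independent of the cuts. This proves the first inequality.

Let $u_j$ be the supremum, over vertices at height $j\ell$ and states $z\ne x$, of the probability that the vertex supports $x$ given that its state is $z$. Under this conditioning, each successor has state $x$ with probability at most $\pi_x$. Given their states, the successors support $x$ independently. Hence $u_0=0$ and
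$$u_{j+1}\le N\pi_x+N^2u_j^2.$$
If $\pi_x\le1/(4N^3)$, induction gives $u_j\le2N\pi_x$. The second inequality follows with $K=4N^3$, since it is trivial for larger $\pi_x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{countable}]
\emph{Upper bounds.} Apply Lemma~\ref{list} with $b_0=b$. For a quadruple, a site, and states $x\ne y$, let $E_{xy}$ be the event that
$$x\in\Gamma(A_1)\cap\Gamma(A_2)\quad\text{and}\quad y\in\Gamma(A_3)\cap\Gamma(A_4).$$

Suppose first that the quadruple has type $13|24$ in the generating tree. Let $\xi$ and $\xi'$ be the states at the two ends of its central path, with $\xi$ on the side of $A_1$ and $A_3$. Given $\xi$ and $\xi'$, the four sets are independent. If $\xi\ne x$, the root of $A_1$ has state $x$ with conditional probability at most $\pi_x$, so $x\in\Gamma(A_1)$ has conditional probability at most $K'\pi_x$, where $K'=K+1$. The other three clades behave in the same way. Hence $\PP(E_{xy}\mid\xi,\xi')\le g(\xi)g(\xi')$, where
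$$g(x)=K'\pi_y,\qquad g(y)=K'\pi_x,\qquad g(z)=K'^2\pi_x\pi_y\quad(z\ne x,y).$$
Both $\xi$ and $\xi'$ have distribution $\pi$. With $C_0=3K'^4$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{null}
\PP(E_{xy})\le\sum_z\pi_zg(z)^2\le C_0\pi_x\pi_y\max\{\pi_x,\pi_y\}=C_0\pi_x\pi_ye^{-J(x,y)}.
\end{equation}

Suppose instead that the quadruple is short. With probability at least $2^{-16}a$, its central path is cut while the paths from $A_1$ to $A_2$ and from $A_3$ to $A_4$ are not. With $c_0=2^{-16}a\gamma^4$, it follows that
\begin{equation}
\label{alt}
\PP(E_{xy}\text{ occurs and the four roots have states }x,x,y,y)\ge c_0\pi_x\pi_y.
\end{equation}

Let $L_0=4C_0/c_0$, let $\RR$ be the set of pairs $(x,y)$ with $x\ne y$ and $J(x,y)\ge L_0$, and let $\rho=\sum_{\RR}\pi_x\pi_y$. There are infinitely many states, so $\rho>0$. For $L\ge L_0$, give each site the score
$$Y=\max\big\{\min\{J(x,y),L\}:(x,y)\in\RR\text{ and }E_{xy}\text{ occurs}\big\},$$
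where the maximum of the empty set is $0$. Put
$$\mu(L)=c_0\sum_{\RR}\pi_x\pi_y\min\{J(x,y),L\}\ \ge\ 4C_0\rho.$$
For type $13|24$, Inequality (\ref{null}) gives $\EE e^Y\le1+C_0\rho\le e^{\mu(L)/4}$. For a short quadruple, the events in (\ref{alt}) are disjoint, so $\EE Y\ge\mu(L)$.

Raise the alarm when the $k$ scores have sum at least $k\mu(L)/2$. By Markov's inequality in the first case, and the Chernoff bound for variables in $[0,L]$ in the second, Proposition~\ref{upper} applies with
$$\alpha=\exp\big(-k\mu(L)/4\big),\qquad\beta=\exp\big(-k\mu(L)/(8L)\big).$$
Taking $L=L_0$ gives $k_r=O(\log n)$. Taking $L=\log n$ gives $k_t=O(\log n/\mu(\log n))$. The pairs outside $\RR$ contribute at most $L_0+\sum_x\pi_x^2\log(1/\pi_x)\le L_0+1$ to $\Phi(L)$. Since $\mu(L)\ge4C_0\rho$, we have $\mu(L)\asymp\Phi(L)$, which gives the required bound on $k_t$.

\emph{Lower bounds.} Under both $P$ and $Q$, the pendant edges at leaves $1$, $2$ and $3$ are all cut with probability $b^3$, and the two models agree on this event. Hence $B\ge b^3$, and Proposition~\ref{lower}(ii) gives $k_r=\Omega(\log n)$.

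For testing, note that $P$ and $Q$ are mixtures over the partition of $\{1,2,3,4\}$ made by the cuts. Each partition with at most one non-singleton block has probability at least $b^5$ under $P$. The only other partition possible under $Q$ is $\{\{1,2\},\{3,4\}\}$. Thus
$$Q(x_1,x_2,x_3,x_4)\le b^{-5}P(x_1,x_2,x_3,x_4)+\one\{x_1=x_2,\ x_3=x_4\}\,\pi_{x_1}\pi_{x_3}.$$
Also $P(x,x,x,x)\ge b^5\pi_x$, and $P(x,x,y,y)\ge b^5\pi_x\pi_y(\pi_x+\pi_y)$ for $x\ne y$. So $Q/P\le2b^{-5}e^{J(x,y)}$ at $(x,x,y,y)$ when $x\ne y$, and $Q/P\le2b^{-5}$ everywhere else. Since $Q(x,x,y,y)\le\pi_x\pi_y$ for $x\ne y$, we obtain
$$\EE_Q\min\{\log^+(Q/P),t\}\le\log(2b^{-5})+\Phi(t)\qquad(t>0).$$
Take $t=\frac12\log m$. If $\LL>\sqrt m$, then the $k$ values of $\min\{\log^+(Q/P),t\}$ have sum at least $t$. For $k=k_t$, Proposition~\ref{lower}(i) and Markov's inequality now give
$$1-2\epsilon-m^{-1/4}\le\frac{2k_t}{\log m}\big(\log(2b^{-5})+\Phi(\log n)\big).$$
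As $\Phi(\log n)\ge\Phi(1)>0$, this completes the proof.
\end{proof}

\subsection{With $q$ states, the saving is the logarithm of the ratio of signal to homoplasy}

Now let $\pi$ be uniform on $q\ge2$ states; the case $q=4$ is the Jukes--Cantor model. Note that an edge changes the state with probability $(1-1/q)p(e)$. On a four-leaf tree, a central edge with substitution probability $a$ produces sites supporting the true split at a rate of order $a$. Parallel substitutions on pendant edges with substitution probability $b$ imitate such sites at a rate of order $b^2/q$. We write
$$\Lambda=\frac{aq}{b^2}$$
for the ratio of these rates.

\begin{theorem}
\label{symmetric}
For each $b_0<\frac12$ there is a number $q_0(b_0)$ for which the following is true. Suppose that $0<a\le b\le b_0$ and that one of these conditions holds:
\begin{itemize}
\item[(I)] $b_0\le\frac1{25}$;
\item[(II)] $q\ge q_0(b_0)$;
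\item[(III)] $q$ is even and $b_0<1-1/\sqrt2$.
\end{itemize}
Then, for all $n\ge n_0(\epsilon)$,
$$k_r\asymp\frac{\log n}{a\min\{\Lambda,1\}}\qquad\text{and}\qquad k_t\asymp\frac{\log n}{a\log(1+\min\{\Lambda,n\})},$$
with constants depending only on $b_0$ and $\epsilon$. Consequently, $k_r/k_t\asymp\log(2+\min\{\Lambda,n\})$.
\end{theorem}

{\bf Remark:} If $a$ and $b$ are fixed, then $k_r\asymp\log n$ and $k_t\asymp1+\log n/\log q$. The two behaviours found in \cite{ssm} are the ends of this formula, and an $O(1)$ test exists exactly when $q$ grows at least as a power of $n$. If instead $q$ is fixed and $a=b=p$ is small, then
$$k_r\asymp\frac{\log n}{p},\qquad k_t\asymp\frac1p\Big(1+\frac{\log n}{\log(1/p)}\Big).$$
So even with two states, testing saves a full factor of $\log n$ when $p$ is a negative power of $n$.

\medskip

In the rest of this section, $c$ and $C$ denote positive constants that depend only on $b_0$ and may change from line to line. Constants with subscripts keep their values. We begin with an estimate of the root state whose error acts like one extra edge, a device due to Mossel \cite{mos04}.

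\begin{lemma}
\label{root}
For a suitable choice of $q_0(b_0)$, and under the assumptions of Theorem~\ref{symmetric}, each rooted binary tree $A$ has a randomized estimate of its root state that is computed from the leaf states without knowledge of $p$. Given the root state, the estimate is distributed like the far end of an edge whose substitution probability is at most $\min\{Cb,1-c\}$.
\end{lemma}

\begin{proof}
Each estimate below treats all states alike. It is therefore correct with some probability $\sigma$ that does not depend on the root state, and is otherwise uniform on the other states. When $\sigma\ge1/q$, this is the action of an edge with substitution probability $e_A=(1-\sigma)/(1-1/q)$.

Suppose that $b\le\frac1{25}$. We use a variant of the parsimony recursion. A leaf reports its state. Any other vertex reports $x$ if $x$ is the only state reported by its children, and is otherwise silent. We claim that each vertex makes a wrong report with probability at most $b$, and is silent with probability at most $5b$. Assume this for the two children of a vertex. Given the parent's state they act independently, and each reports a state different from the parent's with probability at most $2b$. The parent is then wrong with probability at most $(2b)^2+2(2b)(5b)\le b$, and silent with probability at most $(5b)^2+2(2b)\le5b$. This proves the claim. Use the root's report, or a uniform state if it is silent. Then $\sigma\ge1-6b$ and $e_A\le12b<\frac12$.

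If $b>\frac1{25}$, it is enough to show that $1-e_A\ge c$. Under Condition (II), choose a uniform element of the set $\Gamma(A)$ from Lemma~\ref{list}, or a uniform state if this set is empty. The expected number of wrong states in $\Gamma(A)$ is at most $K$. With probability at least $\gamma/2$, the set therefore contains the root state and at most $2K/\gamma$ others. So $\sigma\ge\kappa$, where $\kappa=\gamma/(2+4K/\gamma)$. Taking $q_0=2/\kappa$ gives $1-e_A\ge\sigma-1/q\ge\kappa/2$.

Under Condition (III), we may assume that $q<q_0$. We use the following result (\cite{mos04}; see \cite[Proposition 2.3]{dmr}). For the symmetric two-state model on any rooted binary tree with $1-p(e)\ge\theta>1/\sqrt2$ on every edge, a recursive majority rule depending only on the tree and on $\theta$ is correct with probability at least $(1+\eta)/2$, for either root state, where $\eta=\eta(\theta)>0$. Split the $q$ states uniformly at random into two equal classes. The classes evolve by the two-state model with the same $p(e)$. Estimate the class of the root, and return a uniform element of that class. Then $\sigma\ge(1+\eta)/q$, so $1-e_A\ge\eta/q_0$.
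\end{proof}

\begin{proof}[Proof of Theorem~\ref{symmetric}]
For a quadruple and a site, let $x_1,\ldots,x_4$ be the estimates from Lemma~\ref{root}, with independent randomization for different rooted trees and sites. If the quadruple consists of clades of the generating tree, then these estimates follow the symmetric model on the four-leaf tree given by its type. Write $p_1,\ldots,p_4$ for the pendant substitution probabilities of that tree, and $s$ for the central one. For a short quadruple,
\begin{equation}
\label{short}
p_i\le Cb,\qquad\prod_i(1-p_i)\ge c,\qquad s\ge a.
\end{equation}
For type $13|24$ we assume nothing about these five numbers. The \emph{pattern} of a site is the partition of $\{1,2,3,4\}$ according to equality of the $x_i$; we write $12|34$ also for the pattern $x_1=x_2\ne x_3=x_4$. We construct two alarms, and then prove the lower bounds.

\medskip
\emph{An alarm for every $\Lambda$.} We first find a statistic $W$ of at most two sites such that $|W|\le1$, such that $\EE W=0$ for type $13|24$, and such that for a short quadruple
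\begin{equation}
\label{moments}
\EE W\ge c_1s,\qquad\EE W^2\le C(s+b^2/q).
\end{equation}

For $q\ge3$ we use a linear invariant of the kind introduced by Lake \cite{lake} (see also \cite{cas}). Put $\phi_{ij}=\one\{x_i=x_j\}-1/q$ and
$$W=\phi_{12}\phi_{34}-\phi_{14}\phi_{23}.$$
Then $W=0$ whenever $x_1=x_3$ or $x_2=x_4$. Also $|W|=1-2/q$ on the patterns $12|34$ and $14|23$, and $|W|\le1/q$ on all others. Condition on the cuts. If some leaf is separated from the other three, averaging over its state shows that $W$ has mean zero. So the only partitions into components that contribute to $\EE W$ are $12|34$ and $14|23$. Neither is possible on the tree $13|24$. On the tree $12|34$ only the first is possible, and we obtain
$$\EE W=\Big(1-\frac1q\Big)\Big(1-\frac2q\Big)\,s\prod_i(1-p_i)\ge c_1s.$$
If the central edge is not cut, then $W\ne0$ requires a cut pendant edge at leaf $1$ or $3$, and another at leaf $2$ or $4$. Given such cuts, a specified cut-off leaf shares its state with another leaf with probability at most $3/q$. Hence
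$$\EE W^2\le s+(p_1+p_3)(p_2+p_4)(3/q+1/q^2),$$
and (\ref{moments}) follows from (\ref{short}).

For $q=2$ we use a quadratic invariant, as in \cite{cav}. Let $U=\one\{x_1\ne x_3\}$ and $V=\one\{x_2\ne x_4\}$ at one site, let $V'$ be the value of $V$ at a second site, and put $W=U(V-V')$. Then $\EE W={\rm Cov}(U,V)$. Changes of state on different edges are independent, so this covariance vanishes on $13|24$. On $12|34$, coding the states as $\pm1$, it equals
$$\tfrac14\big(\EE[x_1x_2x_3x_4]-\EE[x_1x_3]\,\EE[x_2x_4]\big)=\tfrac14\big(1-(1-s)^2\big)\prod_i(1-p_i)\ge c_1s.$$
Considering the cuts as before gives $\EE W^2\le2s+2(p_1+p_3)(p_2+p_4)$. So (\ref{moments}) holds in this case too.

Since $b^2/q=a/\Lambda\le s/\Lambda$, we can choose $\lambda=c_2\min\{\Lambda,1\}\le\frac12$ so that $\lambda\,\EE W^2\le\frac14\EE W$ for every short quadruple. Put $\tau=c_1\lambda a/4$. Using $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le\frac12$, we find that a short quadruple satisfies
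$$\EE(1+\lambda W)^{-1}\le1-\tfrac12\lambda\,\EE W\le e^{-2\tau}.$$
For type $13|24$ we have $\EE(1+\lambda W)=1$. Form $h=\lfloor k/2\rfloor$ independent copies $W_j$, and raise the alarm when $\prod_j(1+\lambda W_j)\ge e^{h\tau}$. Markov's inequality, applied to this product and to its reciprocal, shows that Proposition~\ref{upper} holds with $\alpha=\beta=e^{-h\tau}$. This proves the upper bound on $k_r$. It also proves the upper bound on $k_t$ when $\Lambda\le\Lambda_0$, for any constant $\Lambda_0$.

\medskip
\emph{An alarm for large $\Lambda$.} Let $N_1$ count the sites with pattern $12|34$, and let $N_2$ count the sites with $x_1\ne x_2$ or $x_3\ne x_4$. By (\ref{short}), there are constants $c_3$ and $C_3$ such that $\EE N_1\ge2c_3ak$ and $\EE N_2\le\frac12C_3bk$ for a short quadruple. Raise the alarm when
$$N_1\ge c_3ak\qquad\text{and}\qquad N_2\le C_3bk.$$
By the Chernoff bounds, we may take $\beta=2e^{-cak}$.

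Now suppose that the type is $13|24$, and let $\bar p=\max_ip_i$. Assume that $\Lambda\ge\Lambda_0$, where $\Lambda_0$ is a sufficiently large constant. There are two cases.

If $\bar p\ge b\Lambda^{1/4}$, then $\EE N_2\ge\bar pk/2\ge2C_3bk$. The second condition of the alarm then holds with probability at most
$$\exp(-bk\Lambda^{1/4}/16)\le\exp(-cak\log\Lambda).$$

Suppose that $\bar p<b\Lambda^{1/4}$. The pattern $12|34$ requires a cut pendant edge at leaf $1$ or $3$, and another at leaf $2$ or $4$. It also requires a cut-off leaf to match its partner by chance. So its probability is at most $4\bar p^2/q\le4a\Lambda^{-1/2}$. The bound $\PP({\rm Bin}(k,u)\ge t)\le(eku/t)^t$ shows that the first condition of the alarm holds with probability at most
$$\big(4e\Lambda^{-1/2}/c_3\big)^{c_3ak}\le\exp(-cak\log\Lambda).$$

We may therefore take $\alpha=\exp(-cak\log\Lambda)$. Proposition~\ref{upper} gives $k_t=O\big(a^{-1}(1+\log n/\log\Lambda)\big)$, which is the required bound for $\Lambda\ge\Lambda_0$.

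\medskip
\emph{Lower bounds.} By symmetry, the quantity $B$ and the relative entropy $D=\EE_Q\log(Q/P)$ can be computed from the distributions of patterns under $P$ and $Q$. Conditioning on whether the central edge is cut gives
$$P=(1-a)R+aP',\qquad Q=(1-a)R+aQ',$$
where $R$ is the distribution on the star tree. Consider a pattern $\omega$ with at most $q$ blocks. We bound $R(\omega)$ below by specifying which pendant edges are cut. We bound $Q'(\omega)$ above by noting that, under $Q'$, the pairs $(x_1,x_2)$ and $(x_3,x_4)$ are independent and each disagrees with probability at most $2b$.
\begin{itemize}
\item If $\omega$ has one block, then $R(\omega)\ge c$.
\item If its block sizes are $3,1$ or $2,1,1$, then $R(\omega)\ge cb^2$ and $Q'(\omega)\le2b$.
\item If it has four blocks, then $R(\omega)\ge cb^3$ and $Q'(\omega)\le4b^2$.
\item If its block sizes are $2,2$, then $R(\omega)\ge cb^2/q$. If also $\omega\ne12|34$, then $Q'(\omega)\le\min\{4b^2,1/q\}$.
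\end{itemize}
Hence $Q'(\omega)^2\le CR(\omega)$ unless $\omega=12|34$. Likewise, $P'(\omega)^2\le CR(\omega)$ unless $\omega=13|24$.

Put $\delta_\omega=|P(\omega)-Q(\omega)|$ and $r_\omega=\min\{P(\omega),Q(\omega)\}\ge R(\omega)/2$. For the two exceptional patterns we have $\delta_\omega\le a$ and $\delta_\omega/r_\omega\le C\Lambda$. For all the others we have $\delta_\omega^2/r_\omega\le Ca^2$. Since $a\le\min\{\Lambda,1\}$, it follows that
\begin{align*}
D&\le\sum_\omega(Q(\omega)-P(\omega))\log\frac{Q(\omega)}{P(\omega)}=\sum_\omega\delta_\omega\log\Big(1+\frac{\delta_\omega}{r_\omega}\Big)\le Ca\log(1+\Lambda),\\
1-B&=\frac12\sum_\omega\Big(\sqrt{P(\omega)}-\sqrt{Q(\omega)}\Big)^2\le\sum_\omega\min\Big\{\delta_\omega,\frac{\delta_\omega^2}{r_\omega}\Big\}\le Ca\min\{\Lambda,1\}.
\end{align*}
As $B\ge1-a>\frac12$, we have $\log(1/B)\le2(1-B)$. Proposition~\ref{lower}(ii) now gives the lower bound on $k_r$.

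Finally, under $Q^k$ we have $\EE\log^+\LL\le kD+\EE(1/\LL)=kD+1$. By Proposition~\ref{lower}(i) and Markov's inequality,
$$1-2\epsilon-m^{-1/4}\le\frac{2(k_tD+1)}{\log m}.$$
This gives the lower bound on $k_t$ when $\Lambda\le n$. When $\Lambda>n$, it follows from $k_t\ge(1-2\epsilon)/a$.
\end{proof}

\section{Concluding comments}
\label{conc}

In \cite{ssm}, the advantage of testing in the random cluster model is traced to characters that are possible on one tree and impossible on another. In the models studied here every character is possible on every tree, and yet much or all of the advantage can remain. The proofs suggest a more general explanation. Reconstruction needs informative sites at all of the roughly $n$ edges, and stronger evidence at one edge cannot make up for missing evidence at another. A test needs to refute a false tree in only one place, provided that the evidence there is too strong to have arisen by chance anywhere in a true tree. A few sites that are very unlikely under the candidate can supply such evidence.

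The restriction to $b<\frac12$ cannot be relaxed to any $b>\frac12$, whatever $\pi$ may be. To see this, follow \cite{cluster} and join four complete clades of depth $h$ in two different ways, with $p(e)=b$ on every edge. A site can be coupled on the two trees unless an uncut path joins the root of some clade to one of its leaves. This has probability at most $4(2-2b)^h$, so $k_t$ grows at least as a power of $n$. For $q=2$, the value $1-1/\sqrt2$ in Condition (III) is likewise the point beyond which reconstruction needs polynomially many sites \cite{mos04}. Theorem~\ref{symmetric} does not cover small odd $q$ with $b>\frac1{25}$, but Conditions (I)--(III) enter its proof only through Lemma~\ref{root}.

Our tests examine $O(n^4)$ quadruples. The reconstruction method searches over all trees, and we have used it only to determine the sequence length. Both constructions apply to any Markov process for which suitable alarms can be found, so it would be interesting to know what replaces $\Phi$ for a general reversible process on infinitely many states.

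\end{document}
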